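\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Inclusion probabilities and high order correlations for the cube method with continuous balancing variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fast cube method for balanced sampling, applied to a randomly ordered population of size $N$. The number of balancing variables is fixed. Their values are bounded and independent across units, and a positive fraction of the units have a common continuous component in their distribution and inclusion probabilities bounded away from $0$ and $1$. We prove that, for almost every such sequence of populations, all correlations of order $k$ between inclusion indicators are $O(N^{-\lceil k/2\rceil})$, as for rejective sampling. Up to order four this holds for any landing phase, and for higher orders for any landing phase that uses only the remaining units. The rate is exact for even $k$. The result yields an expansion of joint inclusion probabilities of any order and verifies the correlation conditions used in the asymptotic theory of complex survey estimators. An example shows that these conditions can fail for a discrete balancing variable.
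\end{abstract}

\tableofcontents

\section{Introduction}

A sample is balanced if the Horvitz--Thompson estimators of the totals of some auxiliary variables are equal to the true totals. The cube method of \cite{DT04} selects samples that are balanced up to a rounding error and have prescribed inclusion probabilities. It lets the vector of inclusion probabilities perform a martingale inside the set defined by the balancing equations, until nearly all coordinates are $0$ or $1$. This flight phase is followed by a landing phase, which rounds the remaining coordinates. The usual implementation is the fast algorithm of \cite{CT06}, which makes one pass through a list of the units, often shuffled beforehand. The method is used in official statistics and in the design of experiments.

The asymptotic theory of complex survey estimators is commonly developed for a general design, under conditions on the correlations
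\begin{equation}\label{eq:corr}
E\,(I_{i_1}-\pi_{i_1})\cdots(I_{i_k}-\pi_{i_k})
\end{equation}
between the inclusion indicators of up to four distinct units; see \cite{BO00}, \cite{CCGL10} and \cite{BLR17}. These conditions are hard to verify. \cite{BLR12} verified them for rejective sampling, by extending the expansion of \cite{H64} to inclusion probabilities of any order. For the same design, \cite{AGL05} obtained the order $N^{-\lceil k/2\rceil}$ for \eqref{eq:corr} under a stability condition. Both papers start from an explicit formula for the probability of a sample.

No usable formula of this kind is available for the cube method. \cite{DT05} approximate its variance by analogy with conditional Poisson sampling, and \cite{BC11} use the martingale to simulate its second order inclusion probabilities. Explicit expressions are known for ordered pivotal sampling, where only the sample size is controlled \citep{C12}, and \cite{C14} studies mean square consistency under martingale algorithms. \cite{DHV24} base their asymptotic results on the conjecture that the correlations \eqref{eq:corr} of the cube method tend to zero. The recent theory of \cite{SLLZ26} covers strongly Rayleigh designs. It relies on negative dependence, whereas a step of the cube method can move several units in the same direction. We know of no earlier proof of the fourth order conditions for the cube method with a continuous balancing variable.

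The purpose of this paper is to obtain, for the randomly ordered fast cube method, the bounds that are known for rejective sampling. We regard the balancing variables as realizations of bounded independent random vectors with a continuous component. The conclusions are design-based: they hold for the realized population, simultaneously for all tuples of units. In this setting they confirm the conjecture of \cite{DHV24} and give the rate, which is exact for even orders. We do not treat vanishing sampling fractions or qualitative balancing variables, and we do not give a closed form for the second order inclusion probabilities.

The martingale property gives one factor $N^{-1}$, because the last of the $k$ units must meet another one in the algorithm. Every further factor requires the algorithm to forget its earlier decisions, and in the literal sense it never does. For generic data, the balancing equations allow all earlier decisions to be read off from the current state. For discrete data this memory can keep a fourth order correlation at order $N^{-1}$, as we show by an example. For continuous data we prove that the memory has an exponentially small effect, by studying two copies of the algorithm that read the same data. This device is borrowed from the theory of random flows \citep{DKK04,BBP22}. The main new step is a Doeblin condition for the pair of copies.

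The paper is organized as follows. Section~\ref{sec:main} describes the algorithm and contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:appl} applies it to the usual correlation conditions and to the Horvitz--Thompson estimator. The remaining proofs and the example are in Section~\ref{sec:proofs}.

\section{Notations and main result}\label{sec:main}

Unit $i$ of the population $\{1,\dots,N\}$ has an inclusion probability $\pi_i\in(0,1)$ and a vector of auxiliary variables $x_i\in\R^p$, where $p\ge1$ is fixed. Put $n=\sum_i\pi_i$, $z_i=x_i/\pi_i$ and $q=p+1$. The balancing equations, including the one for the sample size, are
\[
\sum_{i=1}^N(I_i-\pi_i)\,(1,z_i)=0 .
\]

The units are listed in a uniformly random order $\sigma$, independent of the data. A \emph{state} is a list $S=((z^1,w^1),\dots,(z^q,w^q))$ of the vectors and the weights $w^j\in[0,1]$ of $q$ \emph{active} units, in order of arrival. At time $q$ the first $q$ units are active, with their inclusion probabilities as weights. Step $t=q+1,\dots,N$ of the flight phase is as follows.
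\begin{enumerate}
\item Append the unit in position $t$, with its inclusion probability as weight.
\item If all $q+1$ weights lie in $(0,1)$, take $u\ne0$ with $\sum_ju^j(1,z^j)=0$. Let $\lambda_\pm>0$ be maximal such that $w\pm\lambda_\pm u\in[0,1]^{q+1}$. Replace $w$ by $w\pm\lambda_\pm u$ with probability $\lambda_\mp/(\lambda_++\lambda_-)$.
\item The first unit with weight $0$ or $1$ \emph{leaves}. Its weight is its inclusion indicator.
\end{enumerate}
Thus each move acts on the first $q+1$ undecided units of the list. If $u$ is not unique up to a factor, it is chosen by an arbitrary fixed Borel function of the $q+1$ vectors and weights. Given the data and the order, every weight is a martingale.

A \emph{landing} is any rule that turns the $q$ final weights into indicators whose conditional expectations, given everything that precedes, are these weights. It is \emph{local} if the conditional law of these indicators is a fixed Borel function of the final state. Landing by successive suppression of balancing variables is local. So is landing by linear programming with a fixed quadratic cost for the imbalance.

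We assume that there are constants $\delta\in(0,1/2)$ and $L$, not depending on $N$, such that the following holds.
\begin{itemize}
\item[(A1)] The $\pi_i$ are not random. The $z_i$ are independent random vectors with $|z_i|\le L$.
\item[(A2)] There is a ball $\B\subset\R^p$ of radius $\delta$ such that at least $\delta N$ units are \emph{regular}. This means that $\delta\le\pi_i\le1-\delta$ and that the law of $z_i$ is at least $\delta$ times the uniform law on $\B$.
\end{itemize}
The laws may vary with $i$ and $N$. For example, the assumptions hold if $\pi_i=n/N$ stays away from $0$ and $1$ and converges, and the $x_i$ are i.i.d., bounded, with a density that is bounded away from zero on some ball. If the $\pi_i$ are computed from a random size variable, the assumptions are to be read conditionally on its values.

We write $\PP$ and $\E$ for the joint law of $z=(z_1,\dots,z_N)$, the order and the algorithm. The design expectation is $E_z=\E[\,\cdot\mid z]$. For a set $A$ of units, let $z_A=(z_i)_{i\in A}$ and
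\[
\pi_A=E_z\prod_{i\in A}I_i,\qquad
m_A=E_z\prod_{i\in A}(I_i-\pi_i),\qquad
m_A(\sigma)=\E\Big[\prod_{i\in A}(I_i-\pi_i)\,\Big|\,z,\sigma\Big].
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$, $\delta$, $L$ and the order $k$ under consideration.

The next lemma says that, for a given order, $m_A(\sigma)$ is almost determined by the units listed near those of $A$, and almost zero if one unit of $A$ is listed far from the others.

\begin{lemma}\label{lem:local}
Assume (A1) and (A2). Let $A$ consist of $k\ge2$ units and let $T$ be the set of their positions. Define $M$ and $R$ in one of the following ways.
\begin{itemize}
\item[(a)] The landing is local, $M=m_A(\sigma)$ and $R=\max_{t\in T}\min_{t'\in T\setminus\{t\}}|t-t'|$.
\item[(b)] $k=2$, $M$ is the probability, given $z$ and $\sigma$, that both units are active at time $N$, and $R=N-\min T$.
\end{itemize}
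Then for every integer $h\ge q$ there is a function $F_h(z,\sigma)$ with values in $[-1,1]$ such that
\begin{itemize}
\item[(i)] $F_h=0$ if $R>4h$;
\item[(ii)] for fixed $\sigma$, $F_h$ depends only on the $z_j$ of the units listed within distance $4h$ of $T$;
\item[(iii)] $\E\big[\,|M-F_h|\;\big|\;z_A,T\big]\le Ce^{-ch}$.
\end{itemize}
\end{lemma}

The lemma is proved in Section~\ref{sec:local}. It leads to the main result.

\begin{theorem}\label{thm:main}
Consider the fast cube method in random order and assume (A1) and (A2). For every $k\ge2$ there are constants $c,C>0$ such that, for every $D>0$ and all sufficiently large $N$, the following holds for all $z$ outside a set of probability at most $N^{-D}$.
\begin{itemize}
\item[(i)] If the landing is local, then
\begin{equation}\label{eq:main}
\max_{|A|=k}|m_A|\le CN^{-\lceil k/2\rceil}.
\end{equation}
\item[(ii)] For any landing, \eqref{eq:main} holds if $k\le4$, and $\max_{|A|=k}|m_A|\le CN^{-2}$ if $k>4$. Moreover, for all $A$ with $|A|=k$,
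\begin{equation}\label{eq:expansion}
\Big|\,\pi_A-\prod_{i\in A}\pi_i\Big(1+\sum_{\{i,j\}\subset A}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_i\pi_j}\Big)\Big|\le CN^{-2}.
\end{equation}
\item[(iii)] For any landing and even $k$, $\max_{|A|=k}|m_A|\ge cN^{-k/2}$.
\end{itemize}
In particular, almost surely these statements hold for all large $N$.
\end{theorem}

\begin{proof}
We treat the two cases of Lemma~\ref{lem:local} together. Put $\alpha=\lceil k/2\rceil$ in case (a) and $\alpha=2$ in case (b). Then
\begin{equation}\label{eq:R}
\PP(R\le r)\le C(r/N)^\alpha,\qquad r\ge1.
\end{equation}
In case (b) this is clear. In case (a), join two positions in $T$ when their distance is at most $r$. If $R\le r$, the resulting graph has no isolated vertex and hence at most $\lfloor k/2\rfloor$ components. For $r\le N$ there are at most $CN^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil}$ such sets $T$, which gives \eqref{eq:R}.

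Given $T$, apply Lemma~\ref{lem:local} with $h=\lfloor(R-1)/4\rfloor$, for which $F_h=0$; if $h<q$, use $|M|\le1$. Together with \eqref{eq:R} this yields
\begin{equation}\label{eq:mean}
\E\big[\,|M|\;\big|\;z_A\big]\le C\,\E e^{-cR}\le CN^{-\alpha}.
\end{equation}

To pass from this average to a bound for all $A$, take $h=\lceil K\log N\rceil$ and put $\Phi(z)=E_zF_h$. By part (iii) of the lemma,
\begin{equation}\label{eq:Phi}
\E\big[\,|E_zM-\Phi|\;\big|\;z_A\big]\le CN^{-cK}.
\end{equation}
Let $j\notin A$. By parts (i) and (ii), changing $z_j$ affects $F_h$ only if $R\le4h$ and $j$ is listed within distance $4h$ of $T$. Hence it changes $\Phi$ by at most $\beta=C(h/N)^{\alpha+1}$. The inequality of \cite{M89} states that a function of at most $N$ independent variables, with differences bounded by $\beta$, deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/(N\beta^2))$. Therefore
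\[
\PP\Big(\big|\Phi-\E[\Phi\mid z_A]\big|>N^{-\alpha}\Big)\le2\exp\big(-cN/h^{2\alpha+2}\big).
\]
Combine this with \eqref{eq:mean}, \eqref{eq:Phi} and Markov's inequality, and take $K$ large. For large $N$ we find
\begin{equation}\label{eq:conc}
|E_zM|\le CN^{-\alpha}
\end{equation}
outside a set of probability $N^{-D-k-1}$, where $C$ does not depend on $K$ or $D$. A union bound over $A$ in case (a) proves (i).

For (ii), compare the given landing with the local one that rounds the final weights independently. If at most one unit of $A$ is active at time $N$, both give the same conditional expectation to $\prod_{i\in A}(I_i-\pi_i)$. By \eqref{eq:conc} in case (b), the design probability that two units of $A$ are active at time $N$ is at most $CN^{-2}$. So the two values of $m_A$ differ by at most $CN^{-2}$, and the bounds on $m_A$ follow from (i). Using them for the orders $3,\dots,k$ in the identity
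\[
\pi_A=\sum_{B\subset A}m_B\prod_{i\in A\setminus B}\pi_i,\qquad m_\emptyset=1,\quad m_{\{i\}}=0,
\]
we obtain \eqref{eq:expansion}.

For (iii), let $P_j=\sum_i(I_i-\pi_i)^j$. The flight phase preserves the sum of the weights, so $|P_1|\le q$. Also $|P_j|\le N$ for all $j$. For even $k$, Newton's identities give
\[
\sum_{|A|=k}\prod_{i\in A}(I_i-\pi_i)=\frac{(-P_2/2)^{k/2}}{(k/2)!}+O(N^{k/2-1}).
\]
By (A2), $E_zP_2=\sum_i\pi_i(1-\pi_i)\ge cN$. Jensen's inequality shows that $|\sum_{|A|=k}m_A|\ge cN^{k/2}$, which proves (iii). The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\section{Application: correlation conditions and estimation under the cube method}\label{sec:appl}

In this section we assume (A1) and (A2), and the landing is arbitrary. The conditions of \cite{BO00}, in the form verified for rejective sampling by \cite{BLR12}, are
\begin{align}
&\limsup_{N\to\infty}\,n\max|\pi_{ij}-\pi_i\pi_j|<\infty,\label{eq:c1}\\
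&\limsup_{N\to\infty}\frac{N^4}{n^2}\max\big|E_z(I_i-\pi_i)(I_j-\pi_j)(I_k-\pi_k)(I_l-\pi_l)\big|<\infty,\label{eq:c2}\\
&\limsup_{N\to\infty}\frac{N^3}{n^2}\max\big|E_z(I_i-\pi_i)^2(I_j-\pi_j)(I_k-\pi_k)\big|<\infty,\label{eq:c3}\\
&\lim_{N\to\infty}\max\big|E_z(I_iI_j-\pi_{ij})(I_kI_l-\pi_{kl})\big|=0,\label{eq:c4}
\end{align}
with maxima over distinct units. All of them hold almost surely. Indeed, $\delta^2N\le n\le N$, so that \eqref{eq:c1} and \eqref{eq:c2} are contained in Theorem~\ref{thm:main}(ii). The expectation in \eqref{eq:c3} equals
\[
\pi_i(1-\pi_i)\,m_{\{j,k\}}+(1-2\pi_i)\,m_{\{i,j,k\}}=O(N^{-1}),
\]
and the one in \eqref{eq:c4} is $\pi_{ijkl}-\pi_{ij}\pi_{kl}=O(N^{-1})$ by \eqref{eq:expansion}. Conditions (C2)--(C4) of \cite{BLR17} require the orders $n/N^2$, $n^2/N^3$ and $n^2/N^4$ for the correlations of two, three and four units, so they hold as well.

Next, let $y_i$ be the values of a study variable. They may depend on $z$ in any way, provided that $\check y_i=y_i/\pi_i$ satisfies $|\check y_i|\le1$. Consider the normalized error of the Horvitz--Thompson estimator, its design variance, and the usual variance estimator:
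\[
Y=\frac1{\sqrt N}\sum_i(I_i-\pi_i)\check y_i,\qquad v=E_zY^2,\qquad
\hat v=\frac1N\sum_{i,j}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_{ij}}\,\check y_i\check y_jI_iI_j ,
\]
where $\pi_{ii}=\pi_i$.

\begin{proposition}\label{prop:var}
Assume (A1), (A2) and $\min_i\pi_i\ge\delta$. Then almost surely $\min_{i,j}\pi_{ij}\ge\delta^2/2$ for large $N$, and $E_z(\hat v-v)^2=O(N^{-1})$.
\end{proposition}

Limit theorems for complex estimators usually also assume that $Y$ is asymptotically normal. This does not follow from inclusion probabilities of low order \citep{Ch26}, but the construction behind Lemma~\ref{lem:local} gives the following result. Put $v(\sigma)=\E[Y^2\mid z,\sigma]$.

\begin{proposition}\label{prop:clt}
Assume (A1) and (A2), and let $\theta\in\R$. Then
\[
\E\big[e^{\mathrm i\theta Y}\mid z,\sigma\big]-e^{-\theta^2v(\sigma)/2}\to0\quad\text{in probability.}
\]
If the inclusion probabilities are equal, then also $E_ze^{\mathrm i\theta Y}-e^{-\theta^2v/2}\to0$ in probability.
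\end{proposition}

Thus, for equal probabilities and $v$ bounded away from zero, $Y/\sqrt{\hat v}$ is asymptotically standard normal. Both propositions are proved in Section~\ref{sec:props}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:local}

An invertible affine transformation of the $z_i$ does not change the admissible directions $u$. After changing $L$, we may therefore assume that $\B$ is the open unit ball and that $L\ge1$. All states below have vectors of length at most $L$.

The \emph{phase} of a state is $\sum_jw^j$ modulo $1$. A step adds the inclusion probability of the arriving unit to the phase, whatever its outcome. Hence the phase at time $t$ is a function of $\sigma$ alone.

To \emph{feed} a state means to perform steps with new units that have initial weights $\omega_1,\omega_2,\dots$ and vectors $\zeta_1,\zeta_2,\dots$. In the next two lemmas the $\omega_s$ are arbitrary fixed numbers in $[\delta,1-\delta]$. The constants do not depend on them, on the initial states, or on the rule for choosing $u$.

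\begin{lemma}\label{lem:leave}
For every $\varepsilon\in(0,1]$ there are an integer $\ell_\varepsilon$ and $\gamma_\varepsilon>0$ with the following property. If a state is fed with $\ell_\varepsilon$ units whose vectors are independent and uniform on $\varepsilon\B$, then all initially active units leave with probability at least $\gamma_\varepsilon$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\varepsilon$. Take $q$ affinely independent points in $\varepsilon\B$. Around them choose disjoint balls $U_1,\dots,U_q\subset\varepsilon\B$, so small that
\begin{equation}\label{eq:indep}
\Big|\sum_{j=1}^qb_j(1,\zeta^j)\Big|\ge c\max_j|b_j|\qquad\text{for all }b\in\R^q,\ \zeta^j\in U_j .
\end{equation}
Call the initially active units old and the others new. We first feed the state adaptively. As long as an old unit is active, at most $q-1$ new units are active, and we draw the next vector uniformly from the first ball $U_j$ that contains none of their vectors. Afterwards we draw uniformly from $\varepsilon\B$.

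Let $\tau$ be the step at which the last old unit leaves. In each step up to $\tau$, the new units involved lie in different balls. The increments $\Delta_j$ of the weights satisfy $\sum_j\Delta_j(1,z^j)=0$, so that \eqref{eq:indep} gives
\begin{equation}\label{eq:oldnew}
\max_{j\text{ new}}\Delta_j^2\le C\sum_{j\text{ old}}\Delta_j^2 .
\end{equation}
In any $q+1$ consecutive steps, one of the units that arrive during these steps must leave. Its weight travels a distance of at least $\delta$, so its squared increments sum to at least $\delta^2/(q+1)$. By \eqref{eq:oldnew}, on the event $\tau>r(q+1)$ the squared increments of the old weights sum to at least $cr$.

The old weights are martingales in $[0,1]$, so this sum has expectation at most $q/4$. Hence $\tau\le\ell_\varepsilon$ with probability at least $1/2$, for a suitable $\ell_\varepsilon$. Over $\ell_\varepsilon$ steps, the adaptive scheme has density at most $C^{\ell_\varepsilon}$ with respect to the scheme in the statement. This proves the lemma.
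\end{proof}

Now feed two states $S_1,S_2$ with the \emph{same} $\ell$ units, whose vectors are independent and uniform on $\B$, and let the two copies make their random moves independently. Denote by $Q_\ell(S_1,S_2)$ the joint law of the two final states. We write $\|\cdot\|$ for the total variation distance, with values in $[0,1]$.

\begin{lemma}\label{lem:doeblin}
There are $\ell$ and $\gamma>0$ such that
\begin{equation}\label{eq:doeblin}
\|Q_\ell(S_1,S_2)-Q_\ell(S_1',S_2')\|\le1-\gamma
\end{equation}
whenever the four states have the same phase.
\end{lemma}

\begin{proof}
The left side does not increase with $\ell$. Let $e_1,\dots,e_p$ be the unit vectors of $\R^p$. Call a state \emph{standard} if its vectors are $0,e_1/2,\dots,e_p/2$ and its weights lie in $[\delta/2,1-\delta/2]$. We first prove \eqref{eq:doeblin} near standard states, and then show that these can be approached from anywhere.

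\medskip\noindent\emph{Step 1: two histories.}
Fix a standard state $S^*$ and an infinite sequence $\omega^*$ of weights. Start both copies at $S^*$ and feed them indefinitely.

Almost surely every step is nondegenerate, in the following sense: any $q$ of the $q+1$ vectors $(1,z^j)$ are linearly independent, all weights lie in $(0,1)$ before the move, and exactly one lies in $\{0,1\}$ after it. To see this by induction, write $(1,\zeta_s)=\sum_jb_j(1,z^j)$ in terms of the active units, so that $u$ is proportional to $(-b,1)$. The vector $b$ has a density on the hyperplane $\sum_jb_j=1$. A degenerate step requires one of finitely many equations of the form $b_j=\kappa$ or $b_j=\kappa b_{j'}$, with $j\neq j'$. Since $q\ge2$, each of these defines a null subset of the hyperplane.

By Lemma~\ref{lem:leave}, every unit eventually leaves. Given all vectors, the copies are independent and the weights are martingales. So the first new unit gets indicator $1$ in copy 1 and indicator $0$ in copy 2 with probability $\omega_1^*(1-\omega_1^*)>0$. Choose $t$ such that, with positive probability, this has happened before step $t$. Given the past, new unit $t$ gets indicator $0$ in both copies with probability $(1-\omega_t^*)^2>0$.

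By a \emph{history} we mean a record of which unit leaves at each step and with which indicator. We have shown that there are $\ell$, a point $\zeta^*\in\B^\ell$, and for each copy a history of $\ell$ nondegenerate steps that has positive probability under the input $\zeta^*$, with the following properties. All initial units leave, and new units $1$ and $t$ leave, with indicators $(1,0)$ in copy 1 and $(0,0)$ in copy 2.

\medskip\noindent\emph{Step 2: exact matching.}
In a nondegenerate step, the outcome and its probability are continuous in the data, and the leaving unit and its indicator are locally constant. Hence there is $\eta>0$ such that the two copies follow these histories, with nondegenerate steps, with probability at least $\eta$, provided that
\begin{itemize}
\item their initial states are within $\eta$ of $S^*$;
\item $|\omega_s-\omega_s^*|<\eta$ and $|\zeta_s-\zeta_s^*|<2\eta$ for $s\le\ell$.
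\end{itemize}
We take $\eta$ so small that these $\zeta_s$ lie in $\B$.

Start copy $r\in\{1,2\}$ at $S_r$. Along its history, with indicators $I^{(r)}$, the final weights are the unique solution of
\begin{equation}\label{eq:final}
\sum_{s\text{ active}}w_s(1,\zeta_s)=G_r(S_r)+\sum_{s\le\ell}\omega_s(1,\zeta_s)-\sum_{s\text{ has left}}I^{(r)}_s(1,\zeta_s).
\end{equation}
Here $s$ runs over new units, and $G_r(S_r)$ is the sum of $(w^j-I^{(r),j})(1,z^j)$ over the initial units.

Let $S_1,S_2,S_1',S_2'$ have the same phase and lie within $2\rho$ of $S^*$. The first coordinate of $G_r(S_r)-G_r(S_r')$ is an integer of size $O(\rho)$. For small $\rho$ we thus have $G_r(S_r)-G_r(S_r')=(0,g_r)$, with $g_r=O(\rho)$. The system
\[
(\omega_1-1)\,d_1+\omega_t\,d_t=g_1,\qquad \omega_1d_1+\omega_t\,d_t=g_2
\]
has determinant $-\omega_t$. For small $\rho$ its solution $d_1,d_t\in\R^p$ satisfies $|d_1|,|d_t|<\eta$.

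Shift $\zeta_1$ by $d_1$ and $\zeta_t$ by $d_t$. Units $1$ and $t$ are not active at the end. By \eqref{eq:final}, along the two histories, the pair $(S_1',S_2')$ with the shifted input ends in exactly the same pair of states as $(S_1,S_2)$ with the original input. Denote this pair by $\Psi(\zeta)$. The shift preserves Lebesgue measure. Therefore both laws in \eqref{eq:doeblin} are at least $\eta$ times the image under $\Psi$ of the uniform law on $\B^\ell$ restricted to $\{\max_s|\zeta_s-\zeta_s^*|<\eta\}$. This gives \eqref{eq:doeblin} for these states and weights.

The set of all pairs $(S^*,\omega^*)$ is compact in the product topology. By taking a finite cover, we obtain $\ell$, $\gamma$ and $\rho$, independent of the weights, such that \eqref{eq:doeblin} holds whenever the four states have the same phase and lie within $\rho$ of one standard state.

\medskip\noindent\emph{Step 3: approaching a standard state.}
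Let $S_1,S_2$ be arbitrary states with the same phase, and let $\varepsilon$ be small. The following events occur in succession with a probability that is bounded below by a positive constant depending on $\varepsilon$.

First, $2\ell_\varepsilon$ vectors fall in $\varepsilon\B$ and the initial units leave both copies. Here we apply Lemma~\ref{lem:leave} to copy 1 for the first $\ell_\varepsilon$ steps and to copy 2 for the next $\ell_\varepsilon$. Second, if the phase is now at distance less than $\delta/2$ from an integer, one more vector falls in $\varepsilon\B$. At this point all active vectors lie in $\varepsilon\B$ and the phase is some $\phi\in[\delta/2,1-\delta/2]$. Third, the next $p$ vectors fall within $\varepsilon$ of $e_1/2,\dots,e_p/2$, respectively.

In each of these last $p$ steps, $\sum_j\Delta_jz^j=0$ and $|\Delta_j|\le1$. Hence the weight of a unit near some $e_j/2$ changes by at most $2(q+1)\varepsilon$ per step. For small $\varepsilon$, none of these $p$ units leaves. The one other active unit has its vector in $\varepsilon\B$. Its weight is $\phi+O(\varepsilon)$ modulo $1$, and hence equal to $\phi+O(\varepsilon)$.

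Fix $\varepsilon$ so small that both copies are then within $\rho$ of a standard state. This state and the number of steps used depend only on the initial phase and on the $\omega_s$. They are therefore the same for $(S_1',S_2')$, and Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
A \emph{stretch} is an interval $J$ of $h$ positions in $\{q+1,\dots,N\}\setminus T$. Take $\ell\ge\ell_1$ as in Lemma~\ref{lem:doeblin}, and let $r(J)$ be the maximal number of disjoint runs of $\ell$ consecutive regular units in $J$. We condition on $\sigma$ and $z_A$.

The joint law of the vectors in such a run is at least $\delta^\ell$ times the uniform law on $\B^\ell$. Thus Lemmas~\ref{lem:leave} and~\ref{lem:doeblin} apply to each run, with a smaller $\gamma$. By the Markov property, the first lemma gives
\begin{equation}\label{eq:stay}
\PP\big(\text{some unit stays active throughout }J\mid\sigma,z_A\big)\le(1-\gamma)^{r(J)}.
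\end{equation}

Let $K_J$ be the transition kernel of the state across $J$, given the vectors in $J$. Fix states $S,S'$ with the same phase and a Borel function $g$ with $|g|\le1$. The expectation $H(S,S')$ of $K_Jg(S)\,K_Jg(S')$ over the vectors in $J$ is the expectation of $g\otimes g$ for two copies started at $(S,S')$. Equality of phases is preserved by every step. So each run contracts total variation distances between the laws of such pairs by a factor $1-\gamma$, and the other steps do not increase them. It follows that
\begin{equation}\label{eq:forget}
\begin{split}
\E\big[(K_Jg(S)-K_Jg(S'))^2\mid\sigma,z_A\big]&=H(S,S)-2H(S,S')+H(S',S')\\
&\le4(1-\gamma)^{r(J)}.
\end{split}
\end{equation}
The bound remains valid if $S$, $S'$ and $g$ are random and jointly independent of the vectors in $J$.

When we average over the order, we will use
\begin{equation}\label{eq:runs}
\E\big[(1-\gamma)^{r(J)/2}\mid z_A,T\big]\le Ce^{-ch}
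\end{equation}
for stretches determined by $T$. To prove this, we may assume $k\le\delta N/4$. Reveal the units in the first $\lfloor\delta h/4\rfloor$ positions of $J$ one by one. Since $h\le N$, at least $\delta N/2$ regular units remain available each time. So each successive block of $\ell$ positions is entirely regular with conditional probability at least $(\delta/2)^\ell$, which gives \eqref{eq:runs}.

To \emph{restart} the algorithm at time $s\ge q$ means to start it at that time in the state with all vectors zero and weights $(\phi,0,\dots,0)$, where $\phi\in[0,1)$ is the phase at time $s$. For $s<q$ it means to run the original algorithm.

\medskip\noindent\emph{Case (a).}
Split $T$ into clusters $T_1,\dots,T_m$, from left to right, at the gaps larger than $4h$. Let $t_j^-$ and $t_j^+$ be the ends of $T_j$. Define $X_j=\prod(W_i-\pi_i)$, where the product is over the units with positions in $T_j$. Here $W_i$ is the weight of unit $i$ at time $t_j^++2h$ if this time is less than $N$, and $W_i=I_i$ otherwise. Let $f(T_j)$ be the expectation of $X_j$, given $z$ and $\sigma$, for the algorithm restarted at time $s_j=t_j^--h-1$. Put
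\begin{equation}\label{eq:F}
F_h=f(T_1)\cdots f(T_m).
\end{equation}
Property (ii) holds because the phases do not depend on $z$ and the landing is local. If $R>4h$, some cluster is a single position. Its factor vanishes by the martingale property, which proves (i).

For (iii), apply \eqref{eq:stay} and \eqref{eq:runs} to the stretches $(t_j^++h,t_j^++2h]$ that end before $N$. They show that, given $z_A$ and $T$, we have $\prod_{i\in A}(I_i-\pi_i)=X_1\cdots X_m$ except with probability $Ce^{-ch}$.

The variables $X_1,\dots,X_{j-1}$ are known at time $s_j$. Suppose that $s_j\ge q$, which is automatic for $j\ge2$. Let $J$ be the stretch $(s_j,t_j^-)$, and let $g$ be the conditional expectation of $X_j$ as a function of the state at time $t_j^--1$. This function involves only vectors in positions from $t_j^-$ onwards. Given $z$, $\sigma$ and the past at time $s_j$, the expectation of $X_j$ is $K_Jg(S)$, where $S$ is the state at that time. On the other hand, $f(T_j)=K_Jg(S')$, where $S'$ is the restarting state. The triple $(S,S',g)$ is independent of the vectors in $J$. By \eqref{eq:forget} and \eqref{eq:runs}, the difference
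\[
\E[X_1\cdots X_j\mid z,\sigma]-\E[X_1\cdots X_{j-1}\mid z,\sigma]\,f(T_j)
\]
has absolute value with expectation at most $Ce^{-ch}$, given $z_A$ and $T$. If $j=1$ and $s_1<q$, it is zero. Summing over $j$ proves (iii).

\medskip\noindent\emph{Case (b).}
If $R>4h$, put $F_h=0$. There is then a stretch to the right of $\min T$, and (iii) follows from \eqref{eq:stay} and \eqref{eq:runs}. If $R\le4h$, let $F_h$ be the probability that both units are active at time $N$ for the algorithm restarted at time $\min T-h-1$. Then (ii) is clear, and (iii) follows from \eqref{eq:forget} and \eqref{eq:runs} as in case (a).
\end{proof}

\subsection{Comparison with a discrete balancing variable}\label{sec:example}

For rejective sampling, \cite{BLR12} only need $\sum_i\pi_i(1-\pi_i)$ to be of order $N$. The following population has this property. Its balancing variable is bounded, with variance bounded away from zero. Nevertheless \eqref{eq:c2} fails, so the continuity assumption in (A2) cannot simply be dropped.

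\begin{proposition}\label{prop:example}
Let $p=1$, let $N$ be even and put $\eta=1/20$. Take
\[
(\pi_1,z_1)=(\tfrac12,\tfrac38),\qquad(\pi_2,z_2)=(\tfrac12,\tfrac18),\qquad(\pi_3,z_3)=(\pi_4,z_4)=(\eta,1).
\]
Let the other units have $\pi_i=1/2$, half of them with $z_i=0$ and half with $z_i=1$. When the three values of $z$ in a step are equal, use $u=(1,-1,0)$. Then, for any landing,
\[
N\,m_{\{1,2,3,4\}}\to-\eta^2/96 .
\]
\end{proposition}

\begin{proof}
Call units $1,\dots,4$ special and the others ordinary, and call a value $z_i\in\{0,1\}$ the type of unit $i$. Let $t_1<\dots<t_4$ be the positions of the special units and let $h=\lceil K\log N\rceil$. We discard the orders in which $t_3>N-h^2$, or in which two of the three gaps $t_{j+1}-t_j$ are at most $2h$. They have probability $o(N^{-1})$.

By Hoeffding's inequality, except with probability $O(N^{-2})$, each type makes up at least a third of the ordinary units still to come, at all times up to $N-h^2/2$. The proof of Lemma~\ref{lem:leave} then applies with the points $0$ and $1$ in place of the balls, the types being supplied by the random order. For large $K$, the following therefore holds except with probability $O(N^{-2})$:
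\begin{itemize}
\item every special unit that arrives by time $N-h^2+2h$ leaves within $h$ steps;
\item consecutive ordinary units of types $0,1,0,1$ occur between $h$ and $2h$ steps after $t_1$, and likewise after $t_2$.
\end{itemize}
All variables are bounded, so the exceptional event changes the expectations below by $O(N^{-2})$.

If $t_4-t_3>2h$, three special indicators are known before the fourth unit arrives. Such orders contribute $O(N^{-2})$, by the martingale property. We may thus assume that $t_4-t_3\le2h$ and that the first two gaps exceed $2h$.

When units 1 and 2 are not active, the balancing equations determine the total active weight of each type modulo $1$. It depends only on the order and on the indicators of those of units 1 and 2 that have left. If neither total is an integer, the state consists of one unit of each type, with these weights; their order does not affect later moves. Such a time occurs during every pattern $0,1,0,1$. Hence, if unit 3 or 4 is in position $t_1$ or $t_2$, its indicator has no influence on the later special units. Its centered indicator has conditional mean zero, so these orders also contribute $O(N^{-2})$.

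It remains to consider the orders in which units 1 and 2 come first. Up to the exceptional event, $I_1$ and $I_2$ are independent fair coins. After both units have left, the total active weights of types 1 and 0 are $\phi$ and $-\phi$ modulo $1/2$. Here $\phi=1/4$ if $I_1=I_2$, and $\phi=1/8$ and $\phi=3/8$ in the other two cases. From then on, a new unit with weight $\omega$ interacts only with the active unit of its own type, which has some weight $w$. If $w+\omega<1$, one of the two leaves with indicator $0$. If $w+\omega>1$, one leaves with indicator $1$, and the older one stays with probability $(1-w)/(2-w-\omega)$.

Say that unit 3 precedes unit 4. Between their arrivals, the active weight of type 1 alternates between $\psi=\phi+\eta$ and $\psi+1/2$. Consider the expectation of the weight of unit 3 on the event that it is active. This starts at $\eta$ and is unchanged by a step from $\psi$ to $\psi+1/2$. A step from $\psi+1/2$ to $\psi$ multiplies it by
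\[
\varrho=\frac{\psi(1/2-\psi)}{(\psi+1/2)(1-\psi)}\le\frac19 .
\]
If unit 3 is active when unit 4 arrives, one of them leaves with indicator $0$, because $\psi+1/2+\eta<1$. The product of their weights then drops from $w\eta$ to zero. So their conditional covariance is $-\eta^2\varrho^{\nu}$, where $\nu$ counts the steps from $\psi+1/2$ to $\psi$ between their arrivals.

Suppose that $g$ ordinary units of type 1 lie between units 3 and 4, and that $s$ precede both. Then $\nu=\lfloor g/2\rfloor$ for one parity of $s$ and $\nu=\lceil g/2\rceil$ for the other. With $N'=(N-4)/2$, each possible pair $(s,g)$ has probability $2/((N'+1)(N'+2))$. Given this pair, units 1 and 2 come first with probability $(s/N')^2+O(N^{-1})$. Thus, for fixed $g$ and fixed parity of $s$, the orders under consideration have probability $(2/3+o(1))/N$. Moreover,
\[
\sum_{g\ge0}\big(\varrho^{\lfloor g/2\rfloor}+\varrho^{\lceil g/2\rceil}\big)=\frac{3+\varrho}{1-\varrho}=\frac72-8\Big(\psi-\frac14\Big)^2 .
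\]
By dominated convergence, with independent fair coins $I_1$ and $I_2$,
\[
N\,m_{\{1,2,3,4\}}\to\frac{16\eta^2}{3}\,\E\Big[(I_1-\tfrac12)(I_2-\tfrac12)\big(\phi+\eta-\tfrac14\big)^2\Big]
=\frac{16\eta^2}{3}\cdot\frac18\cdot\Big(-\frac1{64}\Big)=-\frac{\eta^2}{96}.\qedhere
\]
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:var} and~\ref{prop:clt}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
The lower bound follows from $\pi_{ij}=\pi_i\pi_j+O(N^{-1})$, so $\hat v$ is unbiased for large $N$. With $\xi_i=I_i-\pi_i$, we can write
\[
N(\hat v-v)=\sum_i\beta_i\xi_i+\sum_{i\ne j}\beta_{ij}\big(\xi_i\xi_j-m_{\{i,j\}}\big),
\]
where $\beta_i=O(1)$ and $\beta_{ij}=O(N^{-1})$ uniformly. The first sum has variance $O(N)$ by \eqref{eq:c1}. In the second moment of $\sum_{i\ne j}\beta_{ij}\xi_i\xi_j$, separate the terms with four, three and two distinct units. By \eqref{eq:c2} and \eqref{eq:c3}, each group contributes $O(1)$.
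\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Changing the landing changes $Y$ by at most $q/\sqrt N$, so we may assume that it is local.

Consider $k\ge2$ positions, not necessarily distinct. Let $G$ be the largest gap between consecutive ones and put $h=\lfloor(G-1)/4\rfloor$. Suppose that $h\ge q$. For every subset of these positions, the product \eqref{eq:F} factorizes across this gap. The joint law of the corresponding indicators is a linear function, with bounded coefficients, of their correlations. By Lemma~\ref{lem:local}(iii), this law, given $z$ and $\sigma$, is within expected total variation distance $Ce^{-cG}$ of the product of its marginals on the two sides of the gap. Under that product law the joint cumulant vanishes. Hence the conditional joint cumulant has expected absolute value at most $Ce^{-cG}$, and this is trivially true for $h<q$ too.

At most $CN(G+1)^{k-1}$ tuples have largest gap $G$. So the $k$th cumulant of $Y$, given $z$ and $\sigma$, has expected absolute value at most $CN^{1-k/2}$. Thus $v(\sigma)$ is bounded in probability and all higher cumulants tend to zero in probability. The first assertion follows by the method of moments.

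For the second, it suffices to show that $v(\sigma)-v\to0$ in probability, where $v=E_zv(\sigma)$. In the double sum for $v(\sigma)$, replace each covariance of distinct units by its approximation \eqref{eq:F}, with $h=\lceil K\log N\rceil$. For large $K$ the error tends to zero in $L^1$. Apart from the diagonal, which does not depend on $\sigma$, we are left with $N^{-1}$ times a sum of $O(Nh)$ bounded terms, indexed by pairs of positions.

With equal probabilities the phases do not depend on $\sigma$. Each term then depends on $\sigma$ only through the units in a fixed window of $O(h)$ positions. Each window meets $O(h^2)$ others. Given $z$, two terms with disjoint windows have covariance $O(h^2/N)$, since this bounds the probability that two independent samples of size $O(h)$ intersect. The variance of the whole expression, given $z$, is therefore $O(h^4/N)$, which tends to zero.
\end{proof}

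\end{document}
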